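# Efficient Universal Priors from Gaussian Recurrent Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation of generalization is that random neural weights favor outputs with short programs. We study this claim when the network must also run efficiently. For every analytic nonpolynomial activation, including tanh, we show that one fully connected recurrent network of fixed width, with independent Gaussian parameters, dominates the time-bounded universal prior. The losses in running time and in probability are both polynomial. For standard activations a reverse inequality also holds. The key fact is that weights of inverse-polynomial accuracy suffice to simulate a Turing machine in polynomial time, even under arbitrary fixed errors in every weight. The Bayesian predictor of the network therefore has logarithmic regret against every efficiently samplable source. Computing this predictor on data drawn from its own prior is hard if one-way functions exist, and easy if infinitely-often one-way functions do not exist.

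## 1 Introduction

The ability of neural networks to generalize is often attributed to a preference for simple functions that is present before training. Experiments show that random weights produce compressible outputs with high probability (Valle-Pérez et al. 2019; Mingard et al. 2025). The ideal form of this preference is the universal prior of Solomonoff (1964), which weights an output by the programs that produce it. Ebtekar et al. (2026) argue that an account of generalization needs an inductive bias of this kind. This raises the question of whether an ordinary network with an ordinary weight distribution has such a bias at a feasible computational cost.

We compare two sources of binary strings. One is a recurrent network with random weights that performs $T$ iterations per output bit. The other is a universal machine that runs a random program for $t$ steps. The machine can simulate the network, so strings that are likely under the network have short descriptions. Learning guarantees require the converse: every string with a short, fast program must be likely under the network.

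Turing completeness does not supply the converse. The classical simulation stores a tape in the digits of a hidden unit (Siegelmann and Sontag 1995). A weight error of size $\varepsilon$ corrupts all but the first $O(\log(1/\varepsilon))$ digits. A continuity argument therefore gives a $t$-step computation prior mass $2^{-O(t)}$, which is no better than guessing its output.

**Main finding.** Polynomial accuracy is enough. Fix a tanh network of sufficiently large width. Let $Q_T(x)$ be the probability, under Gaussian parameters, that its output begins with $x$. Let $M_t(x)$ be the corresponding probability for the universal machine. Theorem 4.1 gives a constant $C$ such that, for $x$ of length $m$ and $T\ge t^C$ a power of two,

$$
T^{-C}M_t(x)\ \le\ Q_T(x)\ \le\ (Tm)^C M_{(Tm)^C}(x).
$$

The width and the weight distribution do not depend on $t$, $T$ or $x$. Thus the network prior is the time-bounded universal prior, up to polynomial changes in time and probability.

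Two consequences follow. The Bayesian predictor has cumulative regret $O(\log m)$ against every source that can be sampled in time polynomial in $m$ (Corollary 4.2). Its average-case complexity is governed by the existence of one-way functions (Theorem 4.3).

**Relation to existing work.** The simplicity-bias bound of Dingle et al. (2018), applied to networks by Valle-Pérez et al. (2019), is an upper bound on probability. Shaw et al. (2026) construct asymptotically optimal codes for Transformers, using designed or adaptive priors and a growing number of prompt parameters. Bloem (2025) approaches universal distributions with random LSTMs whose width depends on the computation. Mușat (2026) identifies minimum weight norm with Kolmogorov complexity, up to a logarithm, for constant-precision weights, and reports that Gaussian posteriors appear unlikely to approximate the universal one. The link between universal prediction and one-way functions is due to Impagliazzo and Levin (1990); see also Hirahara and Nanashima (2023). Daniely and Vardi (2020) prove hardness for random weights with growing networks, a chosen input distribution, and an assumption on random satisfiability.

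In analog computation, Siegelmann and Sontag (1994) show that $O(t)$ bits of weight precision suffice for $t$ iterations. Kilian and Siegelmann (1996) prove universality of sigmoidal networks with exponential slowdown. Noise renewed at every step sharply limits memory (Maass and Orponen 1998; Braverman et al. 2015), and Moore (1998) conjectured that finite-dimensional universal computation cannot be robust or generic. Tian and Shen (2026), working with exactly specified weights, decode long records from bounded coefficients with a shared update and make their encoding insensitive to a common scale. We use both devices. To our knowledge, Theorem 3.1 is the first polynomial-time simulation by a fixed fully connected tanh network that tolerates inverse-polynomial errors in all weights.

Our main analytic tool is the averaging method of Neishtadt (1984). Its use to produce a nearly exact symmetry is familiar in physics (Else et al. 2017). Contracting and later recovering a signal is the mechanism of delayed bifurcation (Baesens 1991). Exchanging two signals to cancel a mismatch is the principle of chopper stabilization (Enz and Temes 1996).

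**Organization.** Section 2 defines the two priors. Section 3 states the simulation theorem, and Section 4 derives its statistical and computational consequences. Section 5 discusses their scope. The appendices contain all proofs.

## 2 Random networks under an iteration budget

This section defines the network prior and the benchmark with which it is compared.

**Notation.** Logarithms are natural. For a string $x$, write $x_{<i}$ for its first $i-1$ bits. The constants $C,c>0$ may change between occurrences. They may depend on the activation, the width and the simulated machine, but never on a time bound or a string. The iteration count $T\ge2$ is always a power of two.

### 2.1 The network prior

Fix a real analytic function $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial. Call it *efficient* if it is also Lipschitz and computable in polynomial time. The tanh, logistic, softplus and GELU activations are efficient.

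**Definition 2.1 (Network prior).** A network of width $r$ has parameter $\theta=(W,b,v_0,d,d_0)\in\mathbb R^B$, where $B=r^2+3r+1$. Its states and output bits are

$$
v_{j+1}=\sigma(Wv_j+b)\in\mathbb R^r,\qquad x_i=\mathbf 1\{\langle d,v_{iT}\rangle+d_0>0\},\quad i\ge1.
$$

For $\theta\sim N(0,I_B)$, let $Q_T(x)$ be the probability that the output begins with $x$.

The posterior predictive probability is $Q_T(x_i\mid x_{<i})=Q_T(x_{<i}x_i)/Q_T(x_{<i})$.

### 2.2 The time-bounded universal prior

A *machine* is a multitape Turing machine with initially blank work tapes, a write-only binary output tape, and at most one fair coin toss per step. Let $P_{\mathcal A,t}(x)$ be the probability that the output of $\mathcal A$ after $t$ steps begins with $x$.

Fix a standard universal machine $\mathcal U$. It reads a self-delimiting description of a machine from its coins and then simulates that machine with polynomial slowdown. Put $M_t=P_{\mathcal U,t}$.

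A law $\mu$ on $\{0,1\}^m$ is *$(K,t)$-samplable* if, conditionally on some string of $K$ initial coins, $\mathcal U$ prints a sample from $\mu$ within $t$ steps. In that case

$$
M_t(x)\ge2^{-K}\mu(x). \tag{1}
$$

## 3 Simulation with inexact weights

The following theorem provides the parameter sets on which the network follows a given machine.

**Theorem 3.1 (Polynomial time and polynomial tolerance).** Fix $\sigma$ and a machine $\mathcal A$. There is $r_0$ such that, for each $r\ge r_0$, some constant $C$ has the following property. For all $t\ge2$ and $T\ge t^C$, there is $\theta_*\in[-C,C]^B$ for which both statements hold.

(i) For every $x$, the set of $\theta$ with $\|\theta-\theta_*\|_\infty\le1$ whose output begins with $x$ has Lebesgue measure at least $T^{-C}P_{\mathcal A,t}(x)$.

(ii) If $\mathcal A$ prints $x$ within $t$ steps without tossing a coin, then the output begins with $x$ for every $\theta$ with $\|\theta-\theta_*\|_\infty\le T^{-C}$.

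In particular, $O(\log t)$ correct bits per weight suffice for a computation that uses $t$ bits of memory.

**How weight errors are removed.** A weight error is the same at every iteration. We let the state rotate quickly while it computes slowly. After a small change of coordinates, the perturbed dynamics then commutes with the rotation up to an exponentially small error. Registers that rotate at different frequencies no longer leak into one another, although each still suffers an unknown gain.

We next store each number in the ratio of two registers that exchange places regularly. A second averaging makes their gains equal to exponential accuracy. Multiplying registers adds the logarithms of these ratios, which yields addition and subtraction of exponential precision. These operations implement the tape, and they extract coin tosses from the digits of the initial state.

## 4 Prior mass and prediction at a fixed width

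Throughout this section, $r$ is at least the threshold of Theorem 3.1 for $\mathcal U$.

### 4.1 Main result: a time-bounded coding theorem

**Theorem 4.1 (Coding theorem for Gaussian networks).** There is an integer $C$ such that, for all $t\ge2$, $T\ge t^C$ and $x$,

$$
Q_T(x)\ge T^{-C}M_t(x). \tag{2}
$$

If $\sigma$ is efficient, then for all $T$ and all $x$ of length $m\ge1$,

$$
Q_T(x)\le(Tm)^CM_{(Tm)^C}(x). \tag{3}
$$

**Corollary 4.2 (Regret and Hellinger risk).** Let $\mu$ on $\{0,1\}^m$ be $(K,t)$-samplable, with $t\ge2$ and $T\ge t^C$. For every $x$ in its support,

$$
\sum_{i=1}^m\log\frac{\mu(x_i\mid x_{<i})}{Q_T(x_i\mid x_{<i})}\le K\log2+C\log T.
$$

Writing $d_H$ for Hellinger distance,

$$
\frac1m\sum_{i=1}^m\mathbb E_\mu\, d_H^2\{\mu(\cdot\mid x_{<i}),Q_T(\cdot\mid x_{<i})\}\le\frac{K\log2+C\log T}{m}.
$$

For a fixed polynomial-time sampler, $K=O(\log m)$ and $T$ can be polynomial in $m$. The risk is then $O(m^{-1}\log m)$, with no assumption that the source is stationary or is itself a network.

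### 4.2 Extension: the complexity of posterior prediction

A *posterior sampler* is a randomized algorithm that receives $T$, an integer $j$ and a string $x$ of length $m$. It runs in time polynomial in $T,j,m$ and outputs one with a probability $A(x)$ satisfying

$$
\sum_{x\in\{0,1\}^m}Q_T(x)\,|A(x)-Q_T(1\mid x)|\le1/j .
$$

Accuracy is required only on average, for data generated by the Gaussian network itself.

**Theorem 4.3 (Prediction and one-way functions).** If one-way functions exist, there is no posterior sampler. If $\sigma$ is efficient and infinitely-often one-way functions do not exist, there is a posterior sampler.

## 5 Discussion

A fixed number of Gaussian parameters can represent all efficiently samplable sources at a logarithmic cost in log-likelihood. Only the iteration count has to grow.

**Precision and computation.** The tolerance in Theorem 3.1 concerns fixed errors in the parameters. Hidden states still require polynomially many bits, so the result is consistent with the limits known for noise renewed at each step. The width and the exponents are large and have not been optimized. The hardness in Theorem 4.3 comes from a part of the prior of inverse-polynomial mass. It does not imply that most networks are hard to predict.

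**Scope and future directions.** The lower bound holds for any prior with a continuous positive density. The architecture enters only through Lemma A.3. The proof uses analyticity and does not cover ReLU. It also says nothing about which parameters gradient descent finds. We do not know whether the factor $T^{-C}$ in (2) can be replaced by a constant.

# Supplementary Appendices

Appendix A gives the analytic tools. Appendix B derives Section 4 from Theorem 3.1. Appendix C compiles register programs into vector fields, and Appendix D applies this compilation twice to prove Theorem 3.1.

## A Averaging and realization tools

State spaces are finite products of copies of $\mathbb R$ and $\mathbb C$. We complexify them by treating $z$ and $\bar z$ as independent coordinates, and call points of the original space real. Write $|\cdot|$ for the maximum norm, $\mathbb D_\rho$ for the complex ball of radius $\rho$, and $\|\cdot\|_\rho$ for the supremum over it. Holomorphic maps are required to send real points to real points. By Cauchy's estimate, a holomorphic $f$ is $\|f\|_\rho/\delta$-Lipschitz on $\mathbb D_{\rho-\delta}$.

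All symmetry groups are finite and act by permuting coordinates and multiplying them by roots of unity. Dimensions, degrees, groups and radii $\rho\ge3$ are fixed, and $h>0$ is sufficiently small.

**Definition A.1.** Let $X$ be a polynomial vector field commuting with a group $G$. A sequence $(\xi_j)$ is an *$h$-orbit of $(X,G)$ of radius $\rho$* if there is a holomorphic $E$ commuting with $G$, with $\|E\|_{2\rho}\le h^{1/3}$, such that

$$
|\xi_{j+1}-\xi_j-h(X+E)(\xi_j)|\le\exp(-h^{-1/2})
$$

whenever $\xi_0,\dots,\xi_j\in\mathbb D_\rho$. We allow extra coordinates, called *spectators*. The group fixes them, $X$ does not depend on them, and their components of $X$ vanish.

### A.1 Symmetry from averaging

**Lemma A.2 (Averaging).** Let $G$ be generated by an element $R$ and a normal subgroup $H$. Let $X$ commute with $G$, with $\|X\|_{2\rho+2}\le h^{-1/4}$, and let $H$ also act on auxiliary variables $w$. Suppose $F$ is holomorphic on $\mathbb D_{2\rho+2}$ and

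$$
F(\xi,w)=\bigl(R(\xi+hX(\xi)),0\bigr)+O(h^2),\qquad F\circ A=(RAR^{-1})\circ F\quad(A\in H). \tag{A.1}
$$

There is a holomorphic $\Psi(\xi,w)=\xi+O(h^{3/4})$ on $\mathbb D_{2\rho}$ with the following property. Suppose $S_0\in\mathbb D_\rho$, and $|S_{j+1}-F(S_j)|\le e^{-1/h}$ while the sequence stays in $\mathbb D_{\rho+1}$. Then $R^{-j}\Psi(S_j)$ is an $h$-orbit of $(X,G)$ of radius $\rho$, and $S_j\in\mathbb D_{\rho+1}$ while this orbit stays in $\mathbb D_\rho$.

*Proof.* **Step 1: A linear equation.** Put $\Pi(\xi,w)=\xi$ and $N(\xi,w)=(R\xi,0)$, and let $k$ be the order of $R$. For a holomorphic $e$ with values in the $\xi$-space, set $e_0=e(\cdot,0)$ and $\mathcal Te_0=R^{-1}\circ e_0\circ R$. Define

$$
g'=\frac1k\sum_{j=0}^{k-1}\mathcal T^je_0,\qquad q=\frac1k\sum_{j=0}^{k-1}j\,\mathcal T^je_0,\qquad \psi'=R^{-1}\{e-(e_0+q)\circ\Pi\}.
$$

Since $(\mathcal T-1)q=e_0-g'$, substitution gives

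$$
\psi'\circ N-R\psi'-g'\circ\Pi=-e. \tag{A.2}
$$

Both $\psi'$ and $g'$ have norm at most $(k+2)\|e\|$, and $g'$ commutes with $R$. If $e\circ A=(RAR^{-1})\circ e$ for $A\in H$, then $\psi'$ and $R^{-1}g'$ commute with $H$.

**Step 2: Iteration.** Put $\gamma=2h^{3/4}$, so that $\|F-N\|_{2\rho+2}\le\gamma$. Start with $\Psi=\Pi$ and $g=0$. Apply Step 1 to the defect

$$
e=\Psi\circ F-R\Psi-g\circ\Psi,
$$

and replace $(\Psi,g)$ by $(\Psi+\psi',g+g')$. This preserves the symmetries just stated. By (A.2), the new defect is

$$
(\psi'\circ F-\psi'\circ N)-\{g\circ(\Psi+\psi')-g\circ\Psi\}-\{g'\circ(\Psi+\psi')-g'\circ\Pi\}.
$$

While the defect norms sum to at most $2\gamma$, both $\Psi-\Pi$ and $g$ are $O(\gamma)$. For a sufficiently large $C_1$ and $\delta\ge C_1\gamma$, Cauchy's estimate then bounds the new defect by $C_1\gamma\|e\|/\delta$ on the ball whose radius is smaller by $\delta$.

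Take $\delta=1$ once, and then $\delta=2C_1\gamma$ for $\lfloor1/(2C_1\gamma)\rfloor$ steps. The defect falls from $\gamma$ to $C_1\gamma^2$ and then halves at each step. On $\mathbb D_{2\rho}$ we obtain

$$
\|e\|\le \exp(-c/\gamma),\qquad \Psi-\Pi=O(\gamma),\qquad R^{-1}g=hX+O(\gamma^2).
$$

**Step 3: Orbits.** The map $E=h^{-1}R^{-1}g-X$ commutes with $G$ and is $O(h^{1/2})$. If $S_j\in\mathbb D_{\rho+1}$, then $S_{j+1}\in\mathbb D_{\rho+2}$, where $\Psi$ is $C$-Lipschitz. Hence

$$
\Psi(S_{j+1})=R\{\Psi(S_j)+h(X+E)(\Psi(S_j))\}+O(\exp(-c/\gamma)).
$$

Applying $R^{-j-1}$ gives Definition A.1. The last assertion follows by induction from $\Psi-\Pi=O(\gamma)$ and $w_{j+1}=O(h^2)$. ∎

### A.2 Realization by a network

The next lemma uses the standard recovery of polynomials from derivatives of the activation (Mhaskar 1996).

**Lemma A.3 (Realization).** Fix $R$, a degree $D\ge2$, a radius $\rho$ and a real coordinate $s$ of $\xi$. There is $r_0$ such that the following holds for $r\ge r_0$. Put $\nu=h^{1/D}$, and let $X$ have degree at most $D$ and coefficients bounded by $1/\nu$.

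There is an affine map $\xi_0\mapsto\theta(\xi_0)$, uniformly bounded on $\mathbb D_\rho$, that changes only $v_0$ and multiplies distances by $\Theta(\nu)$. For each real $|\Delta|\le h^5$, the network with parameter $\theta(\xi_0)+\Delta$ has coordinates $S_j$ satisfying

$$
S_0=(\xi_0,0)+O(h^2),\qquad S_{j+1}=F(S_j).
$$

Here $F$ does not depend on $\xi_0$ and satisfies (A.1) with $H$ trivial. While $S_j$ stays in $\mathbb D_{\rho+1}$, the readout $\langle d,v_j\rangle+d_0$ equals $\nu\{s_j+O(h^2)\}$.

*Proof.* Choose $b_*$ at which $\sigma,\sigma',\dots,\sigma^{(2D)}$ are all nonzero. This is possible because each is a nonzero analytic function.

As $u$ varies, the degree-$2D$ Taylor polynomials of $y\mapsto\sigma(b_*+\langle u,y\rangle)$ span all polynomials of degree at most $2D$. Indeed, a linear functional annihilating them annihilates each $\langle u,y\rangle^j$, by homogeneity in $u$, and hence each monomial. Take a spanning set of $r_0$ vectors $u$ as the rows of a matrix $U$, and pad with zero rows. This matrix has full column rank. Put $f(y)=\sigma(Uy+b_*\mathbf 1)$.

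The polynomial map $P(y)=Ry+\nu hRX(y/\nu)$ has bounded coefficients and $P'(0)=R+O(\nu)$. There is therefore a bounded matrix $V$ with

$$
Vf(y)=P(y)+O(|y|^{2D+1})
$$

near the complex origin. Set $W=UV$, $b=b_*\mathbf 1$ and $v_0=\nu f'(0)P'(0)^{-1}\xi_0$, so that $Vv_0=\nu\xi_0$. Let $d$ be the row of $V$ belonging to $s$, and let $d_0=0$.

Complete the columns of $U$ to a basis by a matrix $U'$. For the perturbed network, define $S_j=(\xi_j,w_j)$ by

$$
Wv_j+b-b_*\mathbf 1=\nu U\xi_j+\nu h^2U'w_j .
$$

When $\Delta=0$, the next $w$ is zero and the next $\xi$ is $\nu^{-1}P(\nu\xi)+O(\nu^{2D}+h^2)$. The perturbation changes these coordinates, and $S_0$, by $O(h^5/(\nu h^2))=O(h^2)$. This proves (A.1). Finally, $Vv_j=\nu\xi_j+O(h^5)$ gives the readout. ∎

## B Proofs for Section 4

*Proof of Theorem 4.1.* The Gaussian density is bounded below on $[-C-1,C+1]^B$. Theorem 3.1(i) for $\mathcal U$ therefore gives (2).

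For (3), we show that the first $m$ output bits can be sampled to total variation error $O(m2^{-k})$ in time polynomial in $T,m,k$. Except with probability $O(2^{-k})$, all parameters have magnitude at most $k$. Each iteration then magnifies magnitudes and rounding errors by at most $Ck$. Polynomially many bits thus determine all $m$ readouts to accuracy $2^{-k}$. The offset $d_0$ is independent of the other parameters and has bounded density, so some readout is within $2^{-k}$ of zero with probability $O(m2^{-k})$.

Choose $k=O(m)$ to make the error at most $2^{-m}$. The equal mixture of this sampler and the uniform law gives each $x$ probability at least $Q_T(x)/2$. It has a description of length $O(\log(Tm))$, and (1) gives (3). ∎

*Proof of Corollary 4.2.* The sum equals $\log\{\mu(x)/Q_T(x)\}$, which (1) and (2) bound. Its expectation is the sum of the conditional Kullback–Leibler divergences. Each divergence is at least the corresponding squared Hellinger distance. ∎

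*Proof of Theorem 4.3.* If one-way functions exist, there is a pseudorandom generator stretching $k$ bits to $m=4k$ bits (Håstad et al. 1999). Let $\mu$ be its output law. By (1) and (2), $Q_T\ge k^{-C}\mu$ for some $T$ polynomial in $k$. The same inequality holds for prefixes.

Suppose a posterior sampler exists, and use it with $j=k^{C+1}$ to guess each bit from the preceding ones. Under $\mu$, the expected number of wrong guesses is at most

$$
\mathbb E_\mu\sum_i\{1-Q_T(x_i\mid x_{<i})\}+\frac mk\le\mathbb E_\mu\{-\log Q_T(x)\}+4\le k\log2+O(\log k).
$$

The last step uses $\mu(x)\ge2^{-k}$ on the support. For large $k$ this is below $m/4$, whereas for a uniform string the expectation is $m/2$. Testing the guess at a random position distinguishes the two laws, a contradiction.

For the converse, we use the theorem of Impagliazzo and Luby (1989) in the following form. If infinitely-often one-way functions do not exist, then for every polynomial-time function $f$ and uniform input $z$, one can efficiently sample $z'$ from $f(z)$ so that $(z',f(z))$ is within any prescribed inverse-polynomial total variation distance of $(z,f(z))$, at all large input lengths.

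Let $z$ be the coins of the sampler above for $m+1$ bits, padded so that its length encodes $(T,m,j)$. Let $f(z)$ consist of that length and the first $m$ bits. Output the last bit generated by $z'$. With both approximation errors at most $1/(3j)$, the joint law of $x$ and this bit is within $1/j$ of $Q_T$. This is the required inequality. ∎

## C Execution of register programs

### C.1 Registers and instructions

A register is a scalar in $\mathbb C$ or a vector $Y=(Y_+,Y_-)\in\mathbb C^2$. The group $S_3$ fixes scalars. On vectors it is generated by

$$
Y\mapsto(e^{2\pi i/3}Y_+,e^{-2\pi i/3}Y_-),\qquad \varsigma Y=(Y_-,Y_+).
$$

The conjugate $Y^*=(\bar Y_-,\bar Y_+)$ transforms in the same way. For scalars, $z^*=\bar z$. A *product* $y_1\cdot y_2$ is a multiplication by a scalar or one of

$$
\langle Y,Z\rangle=\tfrac12(Y_+Z_-+Y_-Z_+),\qquad Y\star Z=(Y_-Z_-,Y_+Z_+).
$$

The vector representation is irreducible, and its tensor square contains each irreducible representation of $S_3$ once. Hence every equivariant linear map of a register is scalar, and every equivariant bilinear map between registers is a multiple of a product.

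A *program* has finitely many registers and one real variable $s$, the *probe*. One scalar register $g$ may be designated as the *gate*. The program repeats a finite list of instructions of three kinds.

- **Clear** sets a register or the probe to zero.
- **Add** performs $z\leftarrow z+\beta\,y_1\cdot y_2$, with $\beta$ bounded. The operands are registers other than $z$, or their conjugates, and $y_2\ne y_1^*$. If the target $z$ is the probe, the real part is added.
- **Show** makes the probe visible. It also performs $g\leftarrow e^{-\kappa Ls^2}g$ if there is a gate. Here $L$ is a large parameter, and $\kappa\asymp1$ is a known number defined below.

With scratch registers and a register holding the constant one, a program can evaluate any fixed expression in sums, products and conjugates.

### C.2 The vector field of a program

**Charges.** Give each Add instruction $e$ two further complex variables $u_e,u_e'$, its *pumps*. A *letter* is a register, a pump, the probe, or a conjugate of one. A vector letter stands for either component. Let $\mathcal G$ be the abelian group generated by the registers, pumps and probe, with conjugation read as negation, subject to

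$$
2s=0,\qquad u_e+u_e'+y_1+y_2=z\quad\text{for each Add}. \tag{C.1}
$$

Each Add relation can be solved for its own $u_e'$. Thus $\mathcal G$ is the product of a free abelian group and $\mathbb Z_2$. Call a monomial *neutral* if its letters sum to zero in $\mathcal G$.

Monomials with at most five letters other than $s$ have finitely many sums. We can therefore choose a character $\chi$ of finite order that equals one on such a monomial only if it is neutral. Let $R$ multiply each variable by its character, so that $Rs=-s$. Put $G=S_3\times\langle R\rangle$.

**Levels.** Divide one unit of time into equal windows, one per instruction, adding idle windows to make their number a power of two. The first instruction is a Show, and its window is centered at time zero.

Each register, pump and probe has a periodic *level* $\ell_z(t)$, which will measure how small it is kept. In each window, take a smooth bump $\psi\in[0,1]$ that vanishes near the ends and equals one only at the center, where $\psi''<0$. Levels equal 20 except as follows.

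| Instruction | Variable | Level |
|---|---|---|
| Add | its pumps and operands | $20-2\psi$ |
| Add | its target | $20+52\psi$ |
| Show | the probe | $20(1-\psi)$ |
| Clear | its target | rises smoothly to 22, then jumps to 20 at the end |

Ignoring jumps, each $\ell_z'$ is smooth and periodic. Replace it by a $C^1$-close trigonometric polynomial $\lambda_z(e^{2\pi it})$, preserving its mean and the values of $\ell_z,\ell_z'$ at all centers. Finitely many linear constraints can be preserved because trigonometric polynomials are dense. We make every level change by less than $1/10$.

In the window of an Add, the function

$$
\delta_e=\ell_{u_e}+\ell_{u_e'}+\ell_{y_1}+\ell_{y_2}-\ell_z
$$

was $60(1-\psi)$. It remains comparable to the squared distance from the center, as does $\ell_s$ in a Show window. Integrating over the respective windows, put

$$
I_e=\int e^{-L\delta_e}\asymp L^{-1/2},\qquad p_e(t)=e^{-L\delta_e(t)}/I_e,\qquad \kappa=L^{1/2}\int e^{-2L\ell_s}\asymp1 .
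$$

**The field.** Add a complex clock $\tau$ and a real starting variable $a$, both fixed by $G$. Define $X_L$ by $\dot\tau=2\pi i\tau$, $\dot a=-La$, and

$$
\dot z=-\{L\lambda_z(\tau)+L^2\ell_z(0)a\}z+\sum_{e\text{ with target }z}\frac{\beta_e}{I_e}u_eu_e'\,y_1\cdot y_2-\mathbf 1_{\{z=g\}}L^{3/2}s^2z. \tag{C.2}
$$

For $z=s$, take the real part of the sum. This field commutes with $G$, has fixed degree, and has coefficients $O(L^2)$. Initially $\tau$, $a$ and all pumps are set to one, and $s$ to zero.

Define the *value* $\hat z$ of a variable, and two deviations, by

$$
\hat z=e^{L\{\ell_z(t)-\ell_z(0)e^{-Lt}\}}z,\qquad \hat\tau=L^4(e^{-2\pi it}\tau-1),\qquad \hat a=L^4(a-e^{-Lt}). \tag{C.3}
$$

Values equal variables at time zero, and $\hat s=s$ at all integer times.

### C.3 Stability of the execution

**Lemma C.1 (Execution).** Let $L$ be large and $h\le L^{-30}$, with $1/h$ a power of two. Index an $h$-orbit of $(X_L,G)$ by $t=jh$, and write $\eta$ for its spectators. There is a constant $t_1>0$ inside the first window such that the following hold while the values, deviations and spectators stay in $\mathbb D_\rho$.

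(i) If initially $s=O(1/L)$, all values change by $O(1/L)$ on $[0,t_1]$. The pumps, the registers never written, $\hat\tau$ and $\eta$ change by $O(L^{-2})$, and $|\hat a|$ increases by at most $O(L^{-2})$.

(ii) After $t_1$, up to errors $O(he^{-cL})$, one step is

$$
\begin{aligned}
\hat z^+&=(1+h\alpha_z)\hat z+h\,\mathbf 1_{\{z\text{ is the target of the current Add }e\}}\,(\beta_ep_e+\alpha_e)\,\hat u_e\hat u_e'\,\hat y_1\cdot\hat y_2,\\
\hat\tau^+&=\hat\tau+h\alpha_\tau,\qquad \hat a^+=(1-hL)\hat a+h\alpha_a,\qquad \eta^+=\eta+h\alpha_\eta .
\end{aligned} \tag{C.4}
$$

The probe takes the real part, the gate also has its damping term, and each Clear ends by multiplying its target by $e^{-2L}$. Every $\alpha$ is an $O(L^{-2})$ holomorphic function of $(\hat\tau,\hat a,\hat s,\eta)$, periodic in $t$. The coefficients $\alpha_z$ and $\alpha_e$ are scalars.

(iii) Suppose the pumps have values $1+O(1/L)$, and the orbit is real if there is a gate. Then each later window performs its instruction on the values, with three discrepancies: $\beta$ changes by $O(1/L)$, each value is multiplied by a scalar $1+O(1/L)$, and an error $O(e^{-cL})$ is added.

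*Proof.* **Step 1: Negligible monomials.** Expand the $z$-component of $X_L+E$ in monomials $\mathfrak m$ in the letters, with coefficients depending on $(\tau,a,\eta)$. By equivariance, $\chi(\mathfrak mz^*)=1$. Define the *gap* of $\mathfrak m$ as the sum of its levels minus $\ell_z$. After $t_1$, the rescaling (C.3) multiplies this term by $(1+o(1))e^{-L\,\mathrm{gap}}$.

Call $\mathfrak m$ *retained* if it is $zs^{2j}$, or if $z$ is the current Add target and $\mathfrak m=u_eu_e'y_1y_2$. When that target is $s$, retain the conjugate too. We claim that every other monomial has gap greater than one.

Letters other than $s$ have level above $17.9$, the probe has nonnegative level, and $\ell_z<72.1$. The claim follows if $\mathfrak m$ has five or more letters other than $s$. Otherwise $\mathfrak mz^*$ is neutral, so its net letter counts form an integer combination of the relations (C.1).

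If no Add relation occurs in this combination, $\mathfrak m$ is $z$ times conjugate pairs. It is then retained or has gap above 35.

If an Add relation occurs, $\mathfrak mz^*$ has at least four letters other than $s$. These are two pumps and two operands when one relation occurs, and four pumps when several do. Thus $\mathfrak m$ has at least three such letters, and its gap exceeds 30 unless $z$ is the current Add target.

For that target, the same count shows that $\mathfrak mz^*$ has at least five letters, and all levels in this window exceed $17.9$. If $\mathfrak m$ has five or more letters, its gap exceeds 17. If it has four, one of which is not a current pump, operand or conjugate of one, its gap exceeds

$$
3(17.9)+19.9-72.1=1.5 .
$$

In the remaining case only the current relation can occur, and $\mathfrak m$ is retained. This proves the claim.

**Step 2: The equations.** A degree-$j$ Taylor coefficient of $E$ is at most $L^{-10}(2\rho)^{-j}$. Summing on $\mathbb D_\rho$, the terms of $X_L+E$ that are not retained contribute $O(he^{-cL})$ per step. So does the orbit error, since rescaling magnifies it by at most $e^{73L}$. In the equations for $\tau,a,\eta$, every monomial containing a letter other than $s$ is negligible in the same way.

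By Section C.1, the retained terms are scalar multiples of $\hat z$ and of the prescribed product. The first term of (C.2) cancels the derivative of the rescaling. What remains of it is $O(hL^{-2})$ from the deviations and $O(h^2L^4)$ from discretization. Replacing $e^{-Lt}$ by zero costs $O(he^{-cL})$ and makes the coefficients periodic. This proves (ii).

**Step 3: Windows.** During an Add, the operands and pumps change only by scalar factors $1+O(L^{-2})$ and errors $O(e^{-cL})$. Also $\sum hp_e(t)=1+O(hL^2)$. Bilinearity gives (iii). During a Show, $\hat s$ changes by $O(L^{-2})$, so the damping factors multiply to $e^{-\kappa L\hat s^2}\{1+O(1/L)\}$. The case of Clear is immediate.

**Step 4: The start.** Put $\Lambda=L(1-e^{-Lt})\ge\frac12\min(L^2t,L)$. For a small constant $t_1$ and $t\le t_1$, we have $L|\ell_z(t)-\ell_z(0)|\le\Lambda$. The exponent in (C.3) then lies in $[19\Lambda,21\Lambda]$ for registers and pumps, and in $[0,\Lambda]$ for the probe.

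By the letter counts of Step 1, every term not retained carries a factor at most $e^{-\Lambda}$. The integral of this factor is $O(L^{-2})$. The Add coefficients are $O(L^{1/2})$ and act only on targets, while $E=O(L^{-10})$. Retained terms obey the bounds of Step 2, and the total damping is $O(L|\hat s|^2)=O(1/L)$. This proves (i). ∎

## D Simulation construction

**Proof roadmap.** Lemmas A.2 and A.3 give the network a cyclic symmetry, which suffices for programs with scalar registers. Section D.1 uses such a program to obtain the larger symmetry needed for vector registers. Section D.2 simulates a machine with vector registers. Section D.3 chooses the scales and computes the parameter volume.

### D.1 From scalar to vector programs

**Lemma D.1.** Let $(X,G)$ be the field and group of a program at parameter $L$. Let $h\le L^{-30}$, with $1/h$ a power of two, and fix $\rho$. There are a radius $\rho'$ and a program with scalar registers and no gate, depending on $L,h$ only through bounded coefficients, with the following property.

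Let $(X',G')$ be its field and group at $L'=h^{-2}$. Let $h'\le L'^{-30}$, with $1/h'$ a power of two. To each $\xi_0\in\mathbb D_{\rho-1}$ there corresponds an initial state, consisting of a copy of $\xi_0$ and constants. Every $h'$-orbit of $(X',G')$ of radius $\rho'$, without spectators and starting within $O(h'^{3/4})$ of that state, determines an $h$-orbit $(\xi_j)$ of $(X,G)$ of radius $\rho$. The latter starts within $O(h^{3/4})$ of $\xi_0$, with spectators $o(1)$.

While $(\xi_j)$ stays in $\mathbb D_\rho$, the $h'$-orbit stays in $\mathbb D_{\rho'}$, and $\xi_j$ is a holomorphic function of one of its states. At integer time $j\ge1$ its probe equals $s_j^2-\frac12+o(1)$, where $s_j$ is the probe coordinate of $\xi_j$.

*Proof.* **Step 1: The program.** Let $H$ be the subgroup of $G$ generated by $R$ and the rotation of order three. It acts diagonally, is normal, and generates $G$ together with $\varsigma$. The polynomial map

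$$
\Theta(\xi)=\varsigma(\xi+hX(\xi))
$$

has bounded coefficients and satisfies $\Theta\circ A=(\varsigma A\varsigma)\circ\Theta$ for $A\in H$. Consequently, all monomials in one coordinate of $\Theta$ transform by the same character of $H$.

Use one state register for each coordinate of $\xi$, a constant register, and scratch registers. A real coordinate is read as the real part of its register. After its initial Show, the program does the following.

1. It clears its probe and the scratch registers. Let $t_*$ be the time at which this ends.
2. It evaluates $\Theta(\xi)$ in scratch registers, one monomial at a time.
3. It writes the invariant $s^2-\frac12$, evaluated at $\Theta(\xi)$, to its probe.
4. It clears the state registers and copies $\Theta(\xi)$ into them.

Between consecutive Clear instructions, all terms added to a register have the same $H$-character. Choose $\rho'$ larger, by a fixed margin, than all values arising from inputs in $\mathbb D_{4\rho+6}$.

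**Step 2: The period map.** In (C.4) at $(L',h')$, delete the error terms and let each Clear set its target exactly to zero. Let $F$ be the resulting holomorphic map from time $t_*$ to time $t_*+1$. The probe and scratch registers vanish at both times, so we omit them.

Write the value of each pump, and of the constant register, as $1+\eta/L'$. These variables $\eta$, together with $\hat\tau$, are the spectators. The auxiliary variables $w$ are $\hat a$ and the imaginary parts of the registers holding real coordinates.

By (C.4), spectators change by $O(1/L')$ in one period, and $\hat a$ ends at $O(1/L')$. By Lemma C.1(iii), the state registers end at $\Theta(\xi)+O(1/L')$. Since $1/L'=h^2$, the first condition of (A.1) holds with $\varsigma$ in place of $R$.

The coefficients $\alpha$ depend only on the deviations and the probe, which are $H$-invariant. Induction over the steps shows that applying $A\in H$ to the input multiplies each register by the character of its current content. It leaves the pumps, deviations and probe unchanged. Hence $F\circ A=(\varsigma A\varsigma)\circ F$ exactly.

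**Step 3: Averaging.** Apart from the contracting term for $\hat a$, the Lipschitz constants of the increments in (C.4) sum to $O(1)$ over a period. This follows from Cauchy's estimate and $\sum hp_e=O(1)$. By the discrete Gronwall inequality, the true states at times $t_*+j$ follow $F$ with errors $O(e^{-cL'})$, which are below $e^{-1/h}$.

Lemma C.1(i)–(iii) places the state at time $t_*$ within $O(1/L')$ of $\xi_0$, with spectators and auxiliary variables $O(1/L')$. Lemma A.2 now supplies the $h$-orbit and the bounds. It differs from the state registers by a power of $\varsigma$ and by $O(h^{3/4})$. Since $\varsigma$ fixes $s$, the assertion about the probe follows. ∎

### D.2 Simulation of a machine

For complex $\varphi$, let $\mathsf e(\varphi)=(e^{i\varphi},e^{-i\varphi})$, and call $\varphi$ the *angle* of $\lambda\mathsf e(\varphi)$ when $\lambda$ is near one. Then

$$
\mathsf e(\varphi)\star\mathsf e(\varphi')=\mathsf e(-\varphi-\varphi'),\quad
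\langle\mathsf e(\varphi),\mathsf e(\varphi')\rangle=\cos(\varphi-\varphi'),\quad
\mathsf e(\varphi)^*=\mathsf e(\bar\varphi). \tag{D.1}
$$

The scalar errors in Lemma C.1(iii) do not change angles.

**Lemma D.2.** For each machine $\mathcal A$ there are a program and a radius $\rho$ with the following property. Let $n$ be a large power of two, $L=n^{20}$ and $h=L^{-30}$. Only the program's coefficients depend on $n$.

There is a nonconstant affine family of initial states $\xi_0(\omega)$, independent of $n$. Consider $h$-orbits that start within $O(h^{3/4})$ of $\xi_0(\omega)$, with spectators $o(1)$. Suppose they depend holomorphically on $|\omega|\le1$ up to time $t_1$ and are real for real $\omega$.

For each coin sequence $p\in\{-1,1\}^n$ there is a set $\Omega_p\subset[-1/L,1/L]$ of measure at least $c2^{-n}/L$, and these sets are disjoint. If $\mathcal A$ prints $x$ within $n$ steps on coins $p$, and $\omega\in\Omega_p$, the orbit stays in $\mathbb D_\rho$ through time $|x|n^4$. Its probe equals $x_i+o(1)$ at time $in^4$, for $i\le|x|$. If no coin is used, this holds for every $\omega\in[-1/L,1/L]$.

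*Proof.* At most $J=n^5$ periods are needed. By Lemma C.1, the pumps, the constant register, the deviations and the spectators drift by $O(J/L^2)=O(1/L)$ in total. Part (iii) therefore applies while the other values are bounded. The invariants below bound them independently of $n$, which determines $\rho$.

**Step 1: Finite control and counters.** Store the control state as bits with errors $O(1/L)$. Evaluate the Boolean transition function by multilinear polynomials, and then apply $y\mapsto3y^2-2y^3$. This turns an error $O(L^{-1/2})$ into $O(1/L)$, so bit errors do not accumulate.

Store a counter $k$ as $k/J$. Its accumulated error is $O(J/L)$. To compare it with a constant $k_0$, set $g=1$ and $s=(k-k_0)/J$, and execute Show. The result is $1-O(J^2/L)$ if $k=k_0$, and $O(e^{-cL/J^2})$ otherwise. It is a bit with error $O(L^{-1/2})$.

To find the sign of a real $y$ with $1/(2n)\le|y|\le1+o(1)$, iterate $y\mapsto\operatorname{Re}(3y-y^3)/2$ for $n$ periods. Despite errors $O(1/L)$, the modulus grows geometrically until it exceeds $1/2$. The value then converges quadratically to within $O(1/L)$ of its sign.

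**Step 2: Arithmetic on angles.** We maintain each vector that is carried between periods in the form $\lambda\mathsf e(\varphi)$, with $\lambda=1+O(1/L)$ and $|\operatorname{Im}\varphi|\le1$.

In each period, the control selects the new value of such a register from finitely many bounded candidates $Y_k$, including the old value. Let $y_k$ be the selection bits. For each $k$, a Show with $g=1$ and $s=1-y_k$ produces a scalar $g_k$. It is $1+O(1/L)$ for the selected candidate and $O(e^{-cL})$ for the others. Compute

$$
Z=\sum_kg_kY_k,\qquad\text{and store}\qquad \tfrac12(3-\langle Z,Z\rangle)Z .
$$

The last operation replaces $\lambda$ by $\lambda(3-\lambda^2)/2+O(1/L)$. It restores $\lambda=1+O(1/L)$ and changes the angle by only $O(e^{-cL})$.

Keep a reference register $Z_0$, and let a vector represent the *number* given by its angle minus that of $Z_0$, modulo $2\pi$. By (D.1), the candidates

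$$
(Y\star Z)\star Z_0\qquad\text{and}\qquad(Y\star Z_0)\star Z
$$

represent the sum and the difference of two numbers. Also $\langle Y,Z_0\rangle$ is the cosine of a number, up to $O(1/L)$. After $J$ periods, all angle errors are at most $C^Je^{-cL}\le e^{-cL/2}$. Every number used below has imaginary part $o(1)$, so the invariant is preserved.

**Step 3: Initialization.** Start with

$$
Z_0=\mathsf e(0),\qquad Z_1=\mathsf e(\pi/2),\qquad Z_2=(1+i\omega,1-i\omega),
$$

and all other vectors equal to $\mathsf e(0)$. In the first period, replace $Z_0$ by $Z_0\star Z_0^*$ and $Z_2$ by $Z_2\star Z_2^*$. Up to the angle error above, $Z_2$ now represents the real number

$$
\phi(\omega)=-2\operatorname{Re}(\varphi_2-\varphi_0),
$$

where $\varphi_2,\varphi_0$ are the angles at time $t_1$.

Lemma C.1(i) holds for complex $|\omega|\le1$. By Cauchy's estimate, the $\omega$-derivatives of the values at time $t_1$ are within $O(1/L)$ of those of $\xi_0(\omega)$ on $|\omega|\le1/2$. Hence

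$$
\phi'(\omega)=-2+O(1/L)\qquad\text{for real }|\omega|\le1/L. \tag{D.2}
$$

**Step 4: The tape.** Let $k=\Theta(n)$ bits suffice to encode the tapes and head positions of $\mathcal A$ during $n$ steps. We build a queue of $k$ bits.

Execute a Show with $g=1$ and $s$ chosen so that $e^{-\kappa Ls^2}=\pi8^{1-k}$. The error $O(1/L)$ in $s$ changes the exponent by $O(\sqrt{k/L})$, so $g=\pi8^{1-k}(1+o(1))$. The vector $Z_1$ represents a number $\zeta=\pi/2+o(1)$. The candidate $Z_0+gZ_1$ therefore represents

$$
\phi_0=\frac1{2i}\log\frac{1+ge^{i\zeta}}{1+ge^{-i\zeta}}=\pi8^{1-k}(1+o(1)),
$$

where scalar errors have been absorbed into $g$. Repeated doubling gives $\phi_1=8^{k-1}\phi_0=\pi+o(1)$. The machine stores both numbers and does not need to know their exact values.

Encode bits $q_0,\dots,q_{k-1}$ by $\sum_jq_j8^j\phi_0$. This number is within $\pi/7+o(1)$ of $\pi q_{k-1}$, so the sign of the real part of its cosine determines $q_{k-1}$. To shift the queue, subtract $q_{k-1}\phi_1$, double three times, and add $\phi_0$ if the new bit is one.

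A shift takes $O(n)$ periods. A bounded number of passes through the queue lets the finite control find the scanned symbols, rewrite them and move the head markers. Thus $n$ steps of $\mathcal A$ take $O(n^3)$ periods, which is less than $n^4$.

When $\mathcal A$ prints its $i$th bit, the control holds that bit and waits until time $in^4$. The last instructions of every period copy the held bit to the probe.

**Step 5: Coins.** For each coin toss, double the number in $Z_2$ a further $n$ times and test the sign of its cosine. Define

$$
\Omega_p=\{\omega\in[-1/L,1/L]:\ p_i\cos(2^{ni}\phi(\omega))\ge1/n\ \text{ for }1\le i\le n\}.
$$

These sets are disjoint, and on $\Omega_p$ all coin tests succeed and return $p$.

Each condition selects an arc occupying at least a fraction $\frac12-\frac1{2n}$ of each period of its cosine. By (D.2), the range of $\phi$ is an interval of length $\asymp1/L$. This interval, and each arc retained at a later stage, contains at least $2^{n/2}$ periods of the next cosine. Keeping only complete arcs therefore retains at least a fraction $\frac12-\frac1n$ at each stage. Since $(\frac12-\frac1n)^n\ge c2^{-n}$, equation (D.2) gives the measure bound. ∎

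### D.3 Proof of Theorem 3.1

Let $n$ be the least power of two that is at least $t$ and exceeds a sufficiently large constant. Put

$$
L=n^{20},\qquad h=L^{-30},\qquad L'=h^{-2},\qquad h'=\frac{n^4}{hT}.
$$

Take the program of Lemma D.2, and let $(X',G')$ be the field and group supplied for it by Lemma D.1. Since that second program has only scalar registers, $G'$ acts as a cyclic group $\langle R'\rangle$. The dimension, degree and group depend only on $\mathcal A$, and the coefficients of $X'$ are $O(L'^2)$.

For $T\ge t^C$ with $C$ large, $1/h'$ is a power of two exceeding any required fixed power of $L'$. Also $h'\ge1/T$. Lemma A.3 therefore applies to $X'$ with step $h'$, and it determines $r_0$.

Let $\theta(\omega)=\theta_*+\omega\theta'$ be the parameter corresponding to the initial state $\xi_0(\omega)$. Then $\theta_*$ is bounded and $ch'\le|\theta'|\le C$. Fix any real $\Delta$ with $|\Delta|\le h'^5$.

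By Lemmas A.3 and A.2, the network with parameter $\theta(\omega)+\Delta$ determines an $h'$-orbit of $(X',G')$. By Lemma D.1, it determines an $h$-orbit of the program of Lemma D.2. The maps involved are holomorphic and do not depend on $\omega$. Lemma C.1(i) keeps these orbits in their domains through time $t_1$ for complex $|\omega|\le1$. The hypotheses of Lemma D.2 thus hold.

Iteration $iT$ of the network is time $in^4/h$ of the scalar program and time $in^4$ of the vector program. Suppose $\omega\in\Omega_p$ and $\mathcal A$ prints $x$ within $t$ steps on coins $p$. The probe of the scalar program then equals $x_i-\frac12+o(1)$ at this iteration. Since $T$ is even, $R'^{\,iT}$ fixes that probe. Lemma A.3 shows that the network outputs $x_i$. Taking $\omega=0$ when no coin is used proves (ii).

For (i), restrict $\Delta$ to the Euclidean ball of radius $h'^5$ in the hyperplane orthogonal to $\theta'$. Exactly $2^nP_{\mathcal A,t}(x)$ coin sequences lead to $x$. For each $\Delta$, the successful values of $\omega$ therefore have measure at least $cP_{\mathcal A,t}(x)/L$. By Fubini's theorem, the successful parameters have measure at least

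$$
c\,h'^{\,5(B-1)}\,h'\,L^{-1}P_{\mathcal A,t}(x)\ \ge\ T^{-C}P_{\mathcal A,t}(x).
$$

All of them lie within distance one of $\theta_*$. ∎
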